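# Parallel Boosting with an ERM Oracle: Perturbation, Optimism and Tight Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of parallel calls to the weak learner are needed for boosting. If the weak learner may return any hypothesis with edge $\gamma$, the $\tilde O(\gamma^{-2})$ rounds of AdaBoost cannot be substantially reduced unless the number of calls is exponential in the VC dimension $d$. We show that the answer changes when the weak learner performs empirical risk minimization (ERM). For $d\le\gamma^{-4}$, our algorithm runs in $\tilde O((d/\gamma^2)^{1/3})$ rounds and matches AdaBoost, up to logarithmic factors, in both sample size and total number of calls. It is based on optimistic Follow the Perturbed Leader, and it only reweights correctly labeled examples. We also prove a matching lower bound for all randomized learners. With $t$ calls per round, $m$ examples and $d\gtrsim\log(tm/\gamma)$, the optimal number of rounds is

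$$\tilde\Theta\left(\frac1{\gamma^2t}+\min\left\{\frac1{\gamma^2},\Big(\frac d{\gamma^2\log(et)}\Big)^{1/3}\right\}\right).$$

With $t=m^{O(d)}$ calls, one round suffices.

## 1 Introduction

Boosting turns a learner that is slightly better than random guessing into an accurate one. AdaBoost [1] does this with $\tilde O(\gamma^{-2})$ calls to the weak learner, each of which depends on the previous reply. When training a single weak hypothesis is expensive, this chain of calls dominates the running time, however many machines are available.

Karbasi and Larsen [2] asked to what extent the calls can be made in parallel. For a worst-case weak learner, the answer is negative. Even a slight speedup needs $\exp(\Omega(d))$ calls [3], and the trade-off beyond this point is known [4]. These lower bounds use a weak learner that withholds good hypotheses. In the instances of [2, 3], the target concept itself belongs to the base class, so a single ERM call fits the training set. Many base learners, such as exhaustive search over stumps or small trees, return the best hypothesis in their class. To our knowledge, it has remained open whether such learners allow an efficient parallel booster, and how large the speedup can be.

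In this work, we answer both questions up to logarithmic factors. Our starting point is an idea of Suggala and Netrapalli [5] for smooth minimax games. Averaging an oracle's replies over random perturbations acts as regularization, the replies can be computed in parallel, and a guess of the opponent's next move reduces the number of rounds.

Two difficulties arise in applying this idea to boosting. First, the game is high dimensional, so the cost of the perturbation must be controlled by the VC dimension. Second, boosting may drive weights close to zero, where additive noise would make them negative. We handle both with multiplicative perturbations and a scale-invariant potential.

For constant or polylogarithmic $d$, the resulting algorithm needs $\tilde O(\gamma^{-2/3})$ rounds. It improves polynomially on AdaBoost whenever $d$ is polynomially smaller than $\gamma^{-4}$. Our lower bound shows that the dependence on $d$, $\gamma$ and $t$ is optimal when $d\gtrsim\log(tm/\gamma)$. Since an ERM oracle cannot withhold anything, the proof constructs a class in which the informative hypotheses are outscored by uninformative ones until enough rounds have passed.

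## 2 Preliminaries and Background Material

**Weak to Strong Learning.** Fix $0<\gamma\le1/4$, $d\ge1$ and $m\ge2$. A *$(d,\gamma)$-instance* consists of a distribution $\mathcal D$ on a domain $\mathcal X$, a concept $c:\mathcal X\to\{\pm1\}$, and a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ of VC dimension at most $d$. We require that every finitely supported distribution $Q$ on $\mathcal X$ satisfies

$$\max_{h\in\mathcal H}\ \mathbb E_{x\sim Q}[c(x)h(x)]\ge\gamma .$$

The expectation is called the *edge* of $h$. It is twice the advantage used in [2–4]. The learner knows $d$ and $\gamma$, and receives $m$ independent examples from $\mathcal D$, labeled by $c$. It may output any classifier, whose error is measured under $\mathcal D$. We make the usual measurability assumptions.

**Parallel Boosting.** The learner accesses $\mathcal H$ only through an oracle, which takes a distribution $Q$ on the training set. Following [2], a learner has *parallel complexity* $(p,t)$, for integers $p,t\ge1$, if it makes at most $p$ rounds of at most $t$ calls each. A call may depend on the replies from earlier rounds only. Computation between rounds is not counted.

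A *weak oracle* returns any hypothesis with edge at least $\gamma$. An *ERM oracle* returns one with maximum edge. For weak oracles, Lyu, Wu and Yang [3] show that $p=\Omega(\gamma^{-2})$ when $t$ and $1/\gamma$ are at most $e^{c'd}$, for a small constant $c'$. Da Cunha, Høgsgaard and Larsen [4] establish the trade-off $p\log t=\tilde\Theta(d/\gamma^2)$ for larger $t$. Long and Servedio [6] proved an earlier lower bound for a restricted family of boosters. Alon et al. [7] need only $\tilde O(1/\gamma)$ calls when $d$ is treated as a constant, but their bounds are not polynomial in $d$.

**Parallel Convex Optimization.** Randomized smoothing was used for parallel optimization by Duchi, Bartlett and Wainwright [8]. In dimension $n$, Bubeck et al. [9] reach accuracy $\varepsilon$ in $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds. Carmon et al. [10] obtain this depth with optimal total work, by combining ball acceleration [11] with importance weighting of perturbed queries. We borrow their importance weighting, and our exponent arises from the same balance as in ball acceleration. Boosting corresponds to $n\approx d/\gamma^2$ and $\varepsilon\approx\gamma$. At these values their bound is $d^{1/3}\gamma^{-4/3}$, and their Gaussian queries need not be valid weights.

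**Notation.** Logarithms are natural. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(m/\gamma)$, but never of $\log t$. On $\mathbb R^n$ we use the normalized inner product $\langle a,b\rangle=\frac1n\sum_i a_ib_i$. The norm $\|\cdot\|$, gradients, and the projection $\Pi_V$ onto a convex set $V$ all refer to this inner product. We write $\|\cdot\|_2$ for the ordinary Euclidean norm. Products, quotients and logarithms of vectors are coordinatewise. The all-ones vector is $\mathbf 1$, and $\xi$ denotes a vector of independent exponential variables with mean $1$.

## 3 Dual View of Multiplicative Perturbations

Fix training examples $x_1,\dots,x_n$, and define

$$U=\{(c(x_i)h(x_i))_{i\le n}:h\in\mathcal H\},\qquad F(w)=\max_{u\in U}\langle w,u\rangle,\qquad \Psi(w)=\mathbb E F(w\xi).$$

For $w>0$, one ERM call returns a maximizer $u(w)$, and weak learnability gives $F(w)\ge\gamma\langle w,\mathbf 1\rangle$. The perturbation $w\mapsto w\xi$ is a weighted form of Rubin's Bayesian bootstrap [12].

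An additive perturbation corresponds, by duality, to a regularizer on $\operatorname{conv}U$ [5, 13]. The next proposition is the multiplicative counterpart. It says that $\Psi$ is the support function of a slight enlargement of $\operatorname{conv}U$.

**Proposition 3.1.** *Let $\kappa\ge2\sqrt{\log|U|/n}$. The function $\Psi$ is convex and positively homogeneous. At every $w>0$ it is differentiable, with $\nabla\Psi(w)=\mathbb E[\xi\,u(w\xi)]$, and*

$$F(w)\le\Psi(w)\le F(w)+\kappa\|w\|,\qquad \|\nabla\Psi(w)-\mathbb E\,u(w\xi)\|\le\kappa .$$

Thus a gradient of $\Psi$ is close to the margin vector of a voting classifier. Our second proposition, modeled on the estimator of [10], lets calls made at a guessed point be reused at nearby points.

**Proposition 3.2.** *For $w>0$ and $r\in[1/2,3/2]^n$, let*

$$\mathrm{Est}(w,r,\xi)=\Big(\prod_{i=1}^n r_i^{-1}e^{\xi_i(1-1/r_i)}\Big)\,\frac{\xi}{r}\,u(w\xi).$$

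*This vector has mean $\nabla\Psi(wr)$. Each of its coordinates has second moment at most $8\exp(2n\|r-\mathbf 1\|^2)$.*

## 4 Parallel Boosting with ERM

### 4.1 Boosting in Few Rounds

It is enough to reach error $1/4$ under a given distribution $Q$ on the training set, since $O(\log m)$ ordinary boosting steps then fit all the examples. Algorithm 1 does this by running a logarithmic number of epochs on a subsample.

The main parameters are $n=\tilde O(d/\gamma^2)$, the number of blocks $K=\tilde O(1+(d/(\gamma^2\log (et)))^{1/3})$, and the block length $b$. We write $T=Kb$. Exact values of all parameters are in Appendix B.1.

---

**Algorithm 1: Vote$(Q)$**

1. Draw $x_1,\dots,x_n$ independently from $Q$, and set $w=\mathbf 1$.
2. For $j=1,\dots,J$, set $(w,H_j)\leftarrow\text{Epoch}(w)$.
3. Return the classifier $H_j$ with the smallest error under $Q$.

---

**Algorithm 2: Epoch$(w)$**

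1. Compute $\Gamma=F(w)$ with one call. Call $i$ *heavy* if $w_i>B\langle w,\mathbf 1\rangle$. Let $V$ be the convex hull of $\mathbf 1$ and
$$V_0=\{v\in[0,B]^n:\ \langle v,\mathbf 1\rangle=1,\ v_i=0\text{ for all heavy }i\}.$$
Set $z=MT\mathbf 1$ and $v=\mathbf 1$.
2. For $k=1,\dots,K$:
   - **Guess.** Set $\bar v=v$, $y=z+b\bar v$ and $\mathcal B=\{v'\in V:\|v'-\bar v\|\le\rho\}$.
   - **Call in parallel.** Obtain $u(wy\xi)$ for $2bq$ independent draws of $\xi$. For $v'\in\mathcal B$, let $\mathrm{Grad}(v')$ be $w/\Gamma$ times the average of $\mathrm{Est}(wy,(z+bv')/y,\xi)$ over $q$ draws not used before.
   - **Play.** Repeat up to $b$ times, while $v\in\mathcal B$: record the vector $w(z+bv)$, then set $v\leftarrow\Pi_V(v-\eta\,\mathrm{Grad}(v))$. Let $S_k$ be the number of steps executed.
   - **Update the leader.** Starting from $\bar v$, run $b$ steps of $v'\leftarrow\Pi_{\mathcal B}\big(v'-\frac{\rho}{G\sqrt b}\mathrm{Grad}(v')\big)$. Let $v^*$ be the average of the $b$ points at which these steps evaluate $\mathrm{Grad}$. Set $z\leftarrow z+S_kv^*$.
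3. Draw $N$ recorded vectors independently and uniformly. Multiply each by a fresh $\xi$, and call the oracle on it.
4. Return $wz/(MT)$ and the majority vote of these $N$ hypotheses.

---

In Algorithm 2, the hypothesis player follows the perturbed leader against the accumulated weights $z$. Its optimistic guess is that the weight player will repeat $\bar v$ for the next $b$ steps. If the guess fails, the block ends early. We show that such failures are paid for by a negative term in the analysis, which plays the role of the negative term in the optimistic regret bounds of [5]. A batch of more than $t$ calls is split over several rounds.

**Theorem 4.1.** *For every $t\ge1$ and $\delta\in(0,1)$, there is a learner that uses an ERM oracle and has parallel complexity $(p,t)$, where*

$$p=O\left(\log^2\frac1\gamma\cdot\log\frac m\delta\cdot\left[1+\frac1{\gamma^2t}+\Big(\frac d{\gamma^2\log(et)}\Big)^{1/3}\right]\right).$$

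*On every $(d,\gamma)$-instance, with probability at least $1-\delta$, its output fits the training set and has error*

$$O\left(\frac{d\gamma^{-2}\log^2m+\log(1/\delta)}{m}\right).$$

*The output is a majority of $O(\log m)$ majorities of $O(\gamma^{-2})$ hypotheses each.*

Taking $t=\lceil(d\gamma^4)^{-1/3}\rceil$ gives the following.

**Corollary 4.1.** *For $d\le\gamma^{-4}$ and constant $\delta$, this error is achieved in $\tilde O((d/\gamma^2)^{1/3})$ rounds with $\tilde O(\gamma^{-2})$ ERM calls in total.*

To reach the same number of rounds, the algorithm of [4] makes $\exp(\tilde\Theta((d/\gamma^2)^{2/3}))$ calls per round.

### 4.2 Boosting in One Round

The bound of Theorem 4.1 decreases slowly with $t$. A different method takes over when $\log t$ exceeds $d$ by a logarithmic factor.

**Theorem 4.2.** *There is a learner that uses an ERM oracle and has parallel complexity $(1,m^{O(d)})$. On every $(d,\gamma)$-instance, with probability at least $1-\delta$, its error is $O((d\gamma^{-2}\log^3m+\log(1/\delta))/m)$.*

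The one-round learner of [2] makes $m^{O(d/\gamma^2)}$ calls. Our proof uses the reduction from agnostic to realizable sample compression of David, Moran and Yehudayoff [14].

## 5 Lower Bounds

The following theorem places no restriction on how the learner chooses its queries or combines the replies.

**Theorem 5.1.** *There is a universal constant $c_0>0$ with the following property. Let $Z=\lceil10^3tm/\gamma^4\rceil$ and suppose $d\ge100\log Z$. Consider a randomized learner with $m$ examples and parallel complexity $(p,t)$. Suppose that either*

$$\text{(a)}\quad p\le c_0\min\left\{\frac1{\gamma^2\log(m/\gamma)},\ \Big(\frac d{\gamma^2\log Z\,\log(m/\gamma)}\Big)^{1/3}\right\}\qquad\text{or}\qquad\text{(b)}\quad pt\le\frac1{400\gamma^2}.$$

*Then there are a $(d,\gamma)$-instance and an ERM oracle for it on which the learner has expected error at least $1/6$.*

Part (b) is the familiar biased-coin argument [3, 15], included to complete the trade-off. The new statement is (a).

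The hard class for (a) is a chain of $L$ links whose mean vectors telescope to a multiple of $c$. A large wall of random hypotheses hides each link until the previous one has been found. Within a link, $R\approx\sqrt{d/\log Z}$ decoy layers of decreasing size must be uncovered one at a time. The class has edge about $(RL^3)^{-1/2}$ and takes $RL$ rounds to uncover, which gives the stated exponents.

The chain is adapted from Nesterov's hard quadratic [16]. Revealing one piece per round goes back to Nemirovski [17], and walls appear in [9, 18]. Random hypotheses are used to absorb concentrated queries in [2, 3].

Combining Theorems 4.1 and 5.1 with AdaBoost gives the round complexity.

**Corollary 5.1.** *Suppose $d\ge100\log Z$ and $m\ge Cd\gamma^{-2}\log^2m$ for a large universal constant $C$. With $t$ ERM calls per round, the least number of rounds that gives expected error below $1/6$ on all $(d,\gamma)$-instances is*

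$$\tilde\Theta\left(\frac1{\gamma^2t}+\min\left\{\frac1{\gamma^2},\Big(\frac d{\gamma^2\log(et)}\Big)^{1/3}\right\}\right).$$

## 6 Conclusion

An ERM weak learner allows boosting in $\tilde O((d/\gamma^2)^{1/3})$ rounds, with essentially no increase in calls or examples when $d\le\gamma^{-4}$. This is optimal up to logarithmic factors for polynomially many calls, once $d\gtrsim\log(m/\gamma)$.

Our results have the following limits. As in [2–4], we count oracle rounds, and we have not parallelized the arithmetic between them. The upper bound assumes exact ERM, and its constants are large. We do not determine the complexity when $d$ is below logarithmic in $m/\gamma$, or in the window $d\lesssim\log t\lesssim d\log m$, where the number of rounds falls to one.

## A Dual View of Multiplicative Perturbations

The standard facts used in the appendices are collected in Appendix E.

### A.1 Proof of Proposition 3.1

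Convexity and homogeneity are inherited from $F$. For $w>0$, the vector $w\xi$ has a density, so its maximizer in $U$ is almost surely unique. The map $w'\mapsto F(w'\xi)$ is then differentiable at $w$ with gradient $\xi u(w\xi)$. It is also $\|\xi\|$-Lipschitz, so dominated convergence gives the formula for $\nabla\Psi$.

Let $\xi'$ be an independent copy of $\xi$. Given their absolute values, the coordinates of $\xi-\xi'$ have independent uniform signs. For every $a\in\mathbb R^n$, Jensen's inequality and Massart's lemma give

$$\mathbb EF(a(\xi-\mathbf 1))\le\mathbb EF(a(\xi-\xi'))\le\sqrt{\frac{2\log|U|}n}\ \mathbb E\|a(\xi-\xi')\|\le\kappa\|a\|. \tag{1}$$

Jensen's inequality also gives $F\le\Psi$. Subadditivity of $F$ and (1) give $\Psi(w)\le F(w)+\kappa\|w\|$. Finally, for every $a$,

$$\langle a,\nabla\Psi(w)-\mathbb Eu(w\xi)\rangle=\mathbb E\langle a(\xi-\mathbf 1),u(w\xi)\rangle\le\kappa\|a\|$$

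by (1). This proves the last claim. ∎

### A.2 Proof of Proposition 3.2

The product in the definition of $\mathrm{Est}$ is the density of $r\xi$ with respect to the law of $\xi$. By a change of measure, the mean is $\mathbb E[\xi u(wr\xi)]=\nabla\Psi(wr)$.

For the second moment, we use

$$\int_0^\infty r_j^{-2}e^{-s(2/r_j-1)}ds=\frac1{1-(r_j-1)^2}\le e^{2(r_j-1)^2}.$$

Inserting the factor $(s/r_j)^2$ multiplies this integral by $2/(2-r_j)^2\le8$. Since the coordinates of $u$ are $\pm1$, the claim follows from independence. ∎

## B Proof of Theorem 4.1

### B.1 Notation

Set

$$B=20,\quad M=2000,\quad\epsilon=\tfrac1{400},\quad\kappa=10^{-4}\gamma,\quad G=\frac{10B}\gamma,\quad N=\lceil\kappa^{-2}\rceil,\quad J=\Big\lceil100M\log\frac1\gamma\Big\rceil .$$

Let $n\ge d$ be the least integer with $4d\log(en/d)\le\kappa^2n$. By Sauer's lemma, Proposition 3.1 applies with this $\kappa$. Let $\ell$ be the least positive integer for which $T_0:=6BG^2\ell/\epsilon^3$ is at most $2^\ell-1$. Then

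$$n=O(d\gamma^{-2}\log(1/\gamma)),\qquad \ell=O(\log(1/\gamma)),\qquad T_0=O(\gamma^{-2}\log(1/\gamma)).$$

Next, set

$$q=\max\{1,\lfloor t/T_0\rfloor\},\qquad K=\big\lceil(n\ell/\log(eq))^{1/3}\big\rceil .$$

Let $b=2^{\ell'}-1$, where $\ell'$ is the least positive integer with $Kb\ge T_0$. Then $\ell'\le\ell$ and $b\le1+2T_0/K$. Finally, set

$$T=Kb,\qquad\eta=\frac B{\epsilon T},\qquad\rho^2=6\eta b\ell .$$

Call $w>0$ *balanced* if $\max_iw_i\le2B\langle w,\mathbf 1\rangle$. Within an epoch with input $w$, define $f(z)=\Psi(wz)/\Gamma$. This function is convex and positively homogeneous, and $\nabla f(z)=w\nabla\Psi(wz)/\Gamma$. Every $v\in V$ satisfies $0\le v\le B$ and $\langle v,\mathbf 1\rangle=1$, and hence $\|v-\mathbf 1\|^2\le B$.

### B.2 Intermediate Results

**Lemma B.1.** *Every epoch has a balanced input, and $1\le f(\mathbf 1)\le2$. Conditioned on the draws already used, $\mathrm{Grad}(v')$ has mean $\nabla f(z+bv')$ and satisfies $\mathbb E\|\mathrm{Grad}(v')\|^2\le G^2$.*

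*Proof.* The vector $\mathbf 1$ is balanced. Suppose $w$ is balanced. By the definition of $V$, the final $z$ equals $\alpha\mathbf 1+z'$, where $\alpha\ge MT$, $0\le z'\le BT$, and $z'$ vanishes on heavy coordinates. So $wz/\alpha\ge w$, with equality on heavy coordinates. Its other coordinates are at most $(1+B/M)B\langle w,\mathbf 1\rangle$. The output is therefore balanced.

Balance and $\Gamma\ge\gamma\langle w,\mathbf 1\rangle$ give $w_i/\Gamma\le2B/\gamma$. By Proposition 3.1, $1\le f(\mathbf 1)\le1+2B\kappa/\gamma\le2$.

Let $v'\in\mathcal B$ and $r=(z+bv')/y$. Since $y\ge MT\mathbf 1$, we have $|r_i-1|\le|v'_i-\bar v_i|/(MK)\le1/2$, and

$$2n\|r-\mathbf 1\|^2\le\frac{2n\rho^2}{M^2K^2}=\frac{12B}{\epsilon M^2}\cdot\frac{n\ell}{K^3}\le\log(eq).$$

The unused draws are independent of $v'$, so Proposition 3.2 gives the mean. Each coordinate of $\nabla\Psi$ has absolute value at most $1$. Each coordinate of an average of $q$ estimates therefore has second moment at most $1+8e\le25$. Multiplying by $(2B/\gamma)^2$ gives $G^2$. ∎

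The next lemma accounts for the $b-S_k$ steps that are lost when a guess fails. Scaling the update of $z$ by $S_k/b$ is similar to the momentum damping of [20].

**Lemma B.2 (One block).** *Condition on the state at the start of block $k$. Let $v_1,\dots,v_{S_k}$ be the points at which the Play steps are executed, and let $g_s=\nabla f(z+bv_s)$. Then*

$$\mathbb E\big[f(z+S_kv^*)-f(z)+(b-S_k)\big]\le\mathbb E\sum_{s\le S_k}\langle g_s,v_s\rangle+G\rho\sqrt b+\frac{b\eta G^2}6 .$$

*Proof.* Extend the iterates to $v_1,\dots,v_{b+1}$ by keeping them fixed once they leave $\mathcal B$. Let $I_s$ be the indicator that $v_s\in\mathcal B$. Thus $I_s$ is nonincreasing and is determined before step $s$. Define

$$\phi(v)=\frac{f(z+bv)-f(z)}b,\qquad\phi^*=\min_{\mathcal B}\phi,\qquad e_s=I_s(\phi(v_s)-\phi^*)\ge0.$$

The function $\phi$ is convex, with $\nabla\phi(v_s)=g_s$. Convexity of $f$ gives $\phi(v_s)\le\langle g_s,v_s\rangle$.

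**Bounding the increase of $f$.** The guarantee for averaged stochastic gradient descent gives $\mathbb E[\phi(v^*)-\phi^*]\le G\rho/\sqrt b$. Since $S_k\le b$, convexity gives

$$f(z+S_kv^*)-f(z)\le S_k\phi(v^*)\le S_k\phi^*+b(\phi(v^*)-\phi^*).$$

Also, $S_k\phi^*=\sum_{s\le S_k}\phi(v_s)-\sum_{s\le b}e_s$. Therefore

$$\mathbb E[f(z+S_kv^*)-f(z)]\le\mathbb E\sum_{s\le S_k}\langle g_s,v_s\rangle-\sum_{s\le b}\mathbb Ee_s+G\rho\sqrt b. \tag{2}$$

**Bounding the lost steps.** For $i\le s\le b$, we have $I_s\langle g_s,v_i-v_s\rangle\le I_s(\phi(v_i)-\phi(v_s))\le e_i$. Projection onto $V$ does not increase the distance to $v_i$, so

$$\mathbb E\|v_{s+1}-v_i\|^2\le\mathbb E\|v_s-v_i\|^2+2\eta\,\mathbb Ee_i+\eta^2G^2 .$$

It follows that, for $i<j\le b+1$,

$$\mathbb E\|v_j-v_i\|^2\le(j-i)(2\eta\,\mathbb Ee_i+\eta^2G^2). \tag{3}$$

For $0\le a<\ell'$, let $i_a$ minimize $\mathbb Ee_i$ over $2^a\le i<2^{a+1}$, and put $i_{\ell'}=b+1$. Then $i_0=1$ and $i_{a+1}-i_a\le3\cdot2^a$. By Cauchy–Schwarz and (3),

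$$\mathbb E\|v_{b+1}-v_1\|^2\le\ell\sum_{a<\ell'}\mathbb E\|v_{i_{a+1}}-v_{i_a}\|^2\le\ell\Big(6\eta\sum_{s\le b}\mathbb Ee_s+b\eta^2G^2\Big).$$

If $S_k<b$, then $\|v_{b+1}-v_1\|>\rho$. Markov's inequality and $\rho^2=6\eta b\ell$ give

$$\mathbb E[b-S_k]\le b\,\mathbb P(S_k<b)\le\sum_{s\le b}\mathbb Ee_s+\frac{b\eta G^2}6 .$$

Adding this to (2) proves the lemma. ∎

Now consider a whole epoch. Let $S=\sum_kS_k\ge1$, and number the executed Play steps $1,\dots,S$. Define

$$\bar g=\frac1S\sum_{s\le S}g_s,\qquad\lambda=\min_{v\in V}\langle\bar g,v\rangle .$$

Convexity and homogeneity give $\langle g_s,\mathbf 1\rangle\le f(\mathbf 1)$, so $\lambda\le f(\mathbf 1)$. Call the epoch *good* if $\lambda\ge f(\mathbf 1)/2$. We measure progress by a potential in the style of Karmarkar [19]:

$$\Phi(w)=\log\Psi(w)-\langle\log w,\mathbf 1\rangle .$$

**Lemma B.3 (One epoch).** *Condition on the history before an epoch with input $w$. Let $w^+$ be its output, and let $\pi$ be the probability that it is not good. Then*

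$$\mathbb E\,\Phi(w^+)-\Phi(w)\le\frac{0.01-\pi/4}M .$$

*Proof.* Let $\hat g_s$ be the estimate used in step $s$. For every $v'\in V$,

$$\sum_s\langle g_s,v_s-v'\rangle=\sum_s\langle\hat g_s,v_s-v'\rangle+\sum_s\langle g_s-\hat g_s,v_s-\mathbf 1\rangle+\Big\langle\sum_s(g_s-\hat g_s),\mathbf 1-v'\Big\rangle .$$

The first term is bounded by the regret of online gradient descent. Whether a step is executed is decided before its draws are used, so the errors $g_s-\hat g_s$ are martingale differences. The second term thus has mean zero, and the maximum of the third over $v'$ has mean at most $G\sqrt{BT}$. Hence

$$\mathbb E\Big[\sum_s\langle g_s,v_s\rangle-S\lambda\Big]\le\frac B{2\eta}+\frac{\eta TG^2}2+G\sqrt{BT}.$$

Add Lemma B.2 over the $K$ blocks, and write $z$ for the final vector. This gives

$$\mathbb E[f(z)-MTf(\mathbf 1)+T-S-S\lambda]\le\frac B{2\eta}+\frac23\eta TG^2+G\sqrt{BT}+TG\sqrt{6\eta\ell}\le2\epsilon T .$$

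For the last step, $T\ge T_0$ bounds the four terms by $\epsilon T/2$, $\epsilon^2T/9$, $\epsilon^{3/2}T$ and $\epsilon T$.

The quantity $T-S+S(f(\mathbf 1)-\lambda)$ is always nonnegative. It is at least $T/2$ if the epoch is not good. Therefore

$$\mathbb E[f(z)-MTf(\mathbf 1)-Sf(\mathbf 1)]\le T(2\epsilon-\pi/2). \tag{4}$$

Let $\zeta=z/(MT)$, so that $w^+=w\zeta$. The coordinates of $\zeta-\mathbf 1$ lie in $[0,B/M]$ and have mean $S/(MT)\le1/M$. Since $\log(1+a)\ge a-a^2/2$ for $a\ge0$,

$$\langle\log\zeta,\mathbf 1\rangle\ge\frac S{MT}-\frac B{2M^2}.$$

Combining this with $\log(f(\zeta)/f(\mathbf 1))\le f(\zeta)/f(\mathbf 1)-1$ gives

$$\Phi(w^+)-\Phi(w)\le\frac{f(z)-MTf(\mathbf 1)-Sf(\mathbf 1)}{MTf(\mathbf 1)}+\frac B{2M^2}.$$

The lemma follows from (4), the bounds $1\le f(\mathbf 1)\le2$, and the identity $2\epsilon+B/(2M)=0.01$. ∎

**Lemma B.4.** *With probability at least $0.9$, Algorithm 1 returns a classifier with error at most $1/4$ under $Q$.*

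*Proof.* We have $\Psi(\mathbf 1)\le1$, so $\Phi(\mathbf 1)\le0$. The inequality $\Psi(w)\ge\gamma\langle w,\mathbf 1\rangle$ and AM–GM give $\Phi\ge\log\gamma$ everywhere. Let $\pi_j$ be the unconditional probability that epoch $j$ is not good. Summing Lemma B.3 gives

$$\frac1J\sum_j\pi_j\le0.04+\frac{4M\log(1/\gamma)}J\le0.08 .$$

Fix $j$ with $\pi_j\le0.08$, and let $w$ be the input of that epoch. Let $a$ be the average of $\nabla\Psi$ over its recorded vectors, so that $\bar g=wa/\Gamma$.

Suppose the epoch is good. At most a $1/B$ fraction of the coordinates are heavy. Fewer than a $1/B$ fraction are non-heavy with $\bar g_i<f(\mathbf 1)/2$. Otherwise their normalized indicator would lie in $V_0$ and give $\lambda<f(\mathbf 1)/2$. Every remaining coordinate satisfies

$$a_i\ge\frac\Gamma{2w_i}\ge\frac\gamma{2B}=\frac\gamma{40},$$

and these make up at least $90\%$ of all coordinates.

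Let $\hat u$ be the average of the $N$ vectors of $U$ obtained in step 3. By Proposition 3.1, its mean given the recorded vectors is within $\kappa$ of $a$. Hence $\mathbb E\|\hat u-a\|^2\le1/N+\kappa^2\le2\kappa^2$. By Markov's inequality, with probability at least $0.99$, at most $5\%$ of the coordinates have $|\hat u_i-a_i|>\gamma/80$.

When both events hold, the vote has margin at least $\gamma/80$ on $85\%$ of the subsample. The margin bound of Appendix E holds with probability $0.99$, and then bounds the error under $Q$ by

$$0.15+\frac{160}\gamma\cdot\frac\kappa{\sqrt2}+\sqrt{\frac{\log100}{2n}}<\frac14 .$$

The three failure probabilities sum to at most $0.1$. ∎

### B.3 Main Argument

**Bounding the error.** Give each training example weight $1$. Run Algorithm 1 on the normalized weights. If the result has error at most $1/4$, accept it and triple the weights of the examples it misclassifies. Repeat until $k_0=\lceil7\log m\rceil$ classifiers have been accepted.

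The total weight is then at most $m(3/2)^{k_0}<3^{k_0/2}$. So every example is misclassified by fewer than half of the accepted classifiers, and their majority fits the training set.

By Lemma B.4 and a Chernoff bound, $O(\log(m/\delta))$ attempts suffice with probability $1-\delta/2$. We stop after that many attempts. The output is a fixed Boolean function of $k_0N$ hypotheses, so the consistency bound of Appendix E gives the stated error.

**Bounding the rounds.** An epoch takes at most $1+K\lceil2bq/t\rceil+\lceil N/t\rceil$ rounds. If $q=1$, this is $O(K+T_0/t)$, because $Kb\le K+2T_0$ and $N\le T_0$. If $q>1$, then $q\le t/T_0$ and $b\le3T_0$, so it is $O(K)$.

Since $t\le2qT_0$, we have $\log(et)\le(1+\log(2T_0))\log(eq)$. Hence

$$K=O\left(1+\log\frac1\gamma\cdot\Big(\frac d{\gamma^2\log(et)}\Big)^{1/3}\right).$$

Multiplying by $J$ and by the number of attempts proves the theorem. ∎

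## C Proof of Theorem 4.2

Let $n_0=O(d)$ be the net size from Appendix E. In one round, call the oracle on the empirical distribution of every sequence of $n_0$ training examples. Let $\mathcal H_0$ be the set of replies. Let $\mathcal H_1$ be the set of majorities of $k_0=\lceil7\log m\rceil$ members of $\mathcal H_0$, with repetitions allowed.

Fix $h\in\mathcal H$, and let $E_h$ be the set of training examples that it classifies correctly. For any distribution $Q$ on $E_h$, there is a sequence of $n_0$ points of $E_h$ such that every hypothesis correct on them has $Q$-error at most $1/4$. Since $h$ is correct on these points, so is the ERM reply. Thus $\mathcal H_0$ contains a hypothesis with $Q$-error at most $1/4$.

The reweighting argument of Appendix B.3 now gives $h'\in\mathcal H_1$ that is correct on all of $E_h$. Hence $c(x)h'(x)\ge c(x)h(x)$ on every training example.

It follows that $\mathcal H_1$ contains a hypothesis with edge at least $\gamma$ under every distribution on the training set. The learner knows $\mathcal H_1$, so it can run AdaBoost with a fixed step size over this class without further calls. This gives a majority of $O(\gamma^{-2}\log m)$ members of $\mathcal H_1$ that fits the training set. The consistency bound, applied to $O(\gamma^{-2}\log^2m)$ hypotheses, completes the proof. ∎

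## D Proof of Theorem 5.1

### D.1 Notation

Let $|\mathcal X|=2m$, let $\mathcal D$ be uniform, and let $c$ be uniformly random. For $\mu\in\mathbb R^{\mathcal X}$, let $P_\mu$ be the product distribution on $\{\pm1\}^{\mathcal X}$ whose mean is $\mu$ clipped coordinatewise to $[-1/2,1/2]$.

Each sampled hypothesis carries an independent uniform tag in $[0,1]$, which we include in $P_\mu$. A query ranks hypotheses by edge and breaks ties by tag. The oracle returns the top hypothesis, so it is an ERM oracle. A *layer* with center $\mu$ and size $N'$ consists of $N'$ draws from $P_\mu$. All draws are independent given the centers.

For part (a), set

$$\tau=\frac1{8\sqrt{\log(800m/\gamma^2)}},\qquad A_0=\frac{\tau^2}{400\gamma^2},\qquad R_0=\sqrt{\frac d{100\log Z}}\ge1 .$$

For small enough $c_0$, assumption (a) implies $1\le p\le\frac14\min\{A_0,(A_0R_0^2)^{1/3}\}$. Define

$$R=\lfloor\min\{A_0,R_0\}\rfloor,\qquad L=\lfloor(A_0/R)^{1/3}\rfloor,\qquad\beta=\frac\tau{\sqrt R},\qquad\theta=\frac1{10\sqrt L}.$$

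Since $LR\ge\frac12A_0^{1/3}R^{2/3}$ and $R\ge\frac12\min\{A_0,R_0\}$, we have

$$p\le LR\le L^3R\le A_0\le\gamma^{-2}. \tag{5}$$

Let $y_0=\theta c$ and $y_L=0$. Let $y_1,\dots,y_{L-1}$, and all the vectors $z_{l,r}$ and $z_l$ below, be independent standard Gaussian vectors in $\mathbb R^{\mathcal X}$. Put $N_r=Z^{16(R+2-r)^2}$ for $1\le r\le R+1$. The class $\mathcal H$ consists of the following parts.

- The **wall** has $ZN_1$ independent uniform hypotheses.
- Each link $l=1,\dots,L$ has $R$ **decoy layers**. Decoy $r$ has size $N_r$ and center $\beta y_{l-1}+\tau z_{l,r}$.
- Each link also has two **closing layers** of size $N_{R+1}$. Their centers are $\beta(y_{l-1}-y_l)\pm\sqrt{\tau^2-\beta^2}\,z_l$ if $l<L$, and $\beta y_{L-1}\pm\tau z_L$ if $l=L$.

Given $y_{l-1}$, every center in link $l$ has law $\mathcal N(\beta y_{l-1},\tau^2I)$.

We arrange the layers into $L(R+1)$ *stages*, link by link. Within a link, each decoy forms one stage, in order, and the two closing layers together form the last stage.

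### D.2 Intermediate Results

The first lemma follows from the standard level-one inequality for product measures, whose short proof we include.

**Lemma D.1.** *Let $A$ be a set of tagged hypotheses with $0<P_0(A)<1$. Then $\psi_A(\mu)=\sqrt{\log(1/P_\mu(A))}$ is $1$-Lipschitz with respect to $\|\cdot\|_2$.*

*Proof.* Clipping is a contraction, so we may assume $\mu\in[-1/2,1/2]^{\mathcal X}$. Let $\Delta=\mathbb E_{P_\mu}[h\mid A]-\mu$. Jensen's inequality and Hoeffding's lemma give

$$e^{\|\Delta\|_2^2}\le\mathbb E\big[e^{\Delta^\top(h-\mu)}\mid A\big]\le\frac{e^{\|\Delta\|_2^2/2}}{P_\mu(A)}.$$

So $\|\Delta\|_2\le\sqrt2\,\psi_A(\mu)$. Direct differentiation gives $\partial\log P_\mu(A)/\partial\mu_x=\Delta_x/(1-\mu_x^2)$. The Euclidean gradient of $\psi_A$ therefore has norm at most $\frac43\cdot\frac{\sqrt2}2<1$. ∎

**Lemma D.2 (A larger layer hides a smaller one).** *Fix a query, a vector $\bar\mu$ and an integer $j\ge2$. Consider two layers whose centers each have law $\mathcal N(\bar\mu,\tau^2I)$. Suppose the first has size $Z^{16j^2}$ and the second has size at most $Z^{16(j-1)^2}$. With probability at least $1-4/Z$, the top hypothesis of their union belongs to the first layer.*

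*Proof.* Because of the tags, for every $\alpha\in(0,1]$ there is an upper set $A_\alpha$ of the ranking with $P_0(A_\alpha)=\alpha$. The density of $P_\mu$ with respect to $P_0$ lies between $2^{-2m}$ and $2^{2m}$. Hence $\mathbb E_\mu\psi_{A_\alpha}(\mu)$ is continuous in $\alpha$, vanishes at $\alpha=1$, and tends to infinity as $\alpha\to0$. Choose $A=A_\alpha$ so that this mean equals $(4j-2)\sqrt{\log Z}$.

Let $\mu$ and $\mu'$ be the two centers. By Lemma D.1, Gaussian concentration and $\tau^2\le1/2$, each of the inequalities

$$P_\mu(A)\ge Z^{-(4j-1)^2},\qquad P_{\mu'}(A)\le Z^{-(4j-3)^2}$$

fails with probability at most $1/Z$. Given the first, the first layer misses $A$ with probability at most $e^{-Z}\le1/Z$. Given the second, the second layer meets $A$ with probability at most $Z^{(4j-4)^2-(4j-3)^2}\le1/Z$. If the first layer meets $A$ and the second does not, the conclusion holds. ∎

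Define the *restricted run* of the learner as follows. In round $j$, every query is answered with the top hypothesis among the wall and stages $1,\dots,j$. The queries of round $j$ are then determined by the training set, the learner's coins, the wall, and the stages before $j$.

**Lemma D.3.** *The restricted run and the true run coincide with probability at least $0.989$.*

*Proof.* It suffices to show that, in each round $j$ of the restricted run, no query has its top hypothesis in a stage after $j$. Suppose stage $j$ belongs to link $l$.

**Later layers of the same link.** Such layers exist only if stage $j$ is a decoy. Condition on $c$, the training set, the coins, the wall, $y_{l-1}$ and the stages before $j$. This fixes the queries of round $j$. The centers of stage $j$ and of the later layers of link $l$ still have law $\mathcal N(\beta y_{l-1},\tau^2I)$, so Lemma D.2 applies. Over all rounds and queries, the probability that such a layer beats the current stage is at most $4pt(R+1)/Z$.

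**Later links.** Fix one tagged hypothesis $h$ in a link $l'\ge2$. Let $j^*$ be the last stage of link $l'-1$. The stages before $j^*$ do not involve $y_{l'-1}$. So $h$ is independent of those stages, $c$, the training set, the coins and the wall, taken together. Its center has independent symmetric coordinates, so $h$ is uniformly distributed. Given everything just listed except the wall, $h$ is therefore exchangeable with the members of the wall.

Add $h$ to the wall, and generate the queries of the restricted run through round $\min\{j^*,p\}$. At most $pt$ members of the enlarged wall are ever its top member. By exchangeability, $h$ is one of them with probability at most $pt/(ZN_1+1)$. The runs with and without $h$ make the same queries up to and including the first round in which $h$ tops the wall. So the same bound holds for the probability that $h$ beats the wall during these rounds of the original restricted run.

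There are at most $3LRN_1$ choices of $h$. By (5), the two cases together have probability at most $11ptLR/Z\le0.011$. ∎

**Lemma D.4.** *With probability at least $0.98$, the construction is a $(d,\gamma)$-instance.*

*Proof.* We have $|\mathcal H|\le ZN_1+3LRN_1\le Z^2N_1\le Z^{66R^2}$. So the VC dimension is at most $\log_2|\mathcal H|\le100R^2\log Z\le d$.

Given $c$, each coordinate of a closing center is Gaussian. Its mean has absolute value at most $1/4$, and its variance is at most $2\tau^2$. There are $4Lm$ such coordinates. The probability that any of them is clipped is at most $8Lm\,e^{-1/(64\tau^2)}\le0.01$.

Suppose none is clipped, and let $\bar h$ be the average of all $2LZ^{16}$ closing hypotheses. Given the centers, its mean is

$$\frac\beta L\sum_{l=1}^L(y_{l-1}-y_l)=\frac{\beta\theta}L\,c,\qquad\text{where}\quad\frac{\beta\theta}L=\frac\tau{10\sqrt{RL^3}}\ge2\gamma$$

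by (5). By Hoeffding's inequality, $c(x)\bar h(x)\ge\gamma$ for all $x$, except with probability $2m\,e^{-Z^{16}\gamma^2}\le0.01$. In that case, under every distribution on $\mathcal X$, some closing hypothesis has edge at least $\gamma$. ∎

**Lemma D.5.** *The output of the restricted run has expected error at least $0.21$.*

*Proof.* By (5), the last stage is never used. Fix the training inputs and a point $x$ outside them. Condition on the coins, the tags, and all random variables at coordinates other than $x$. The label $c(x)$ remains uniform.

The prediction at $x$ can be generated, using randomness independent of $c(x)$, from two groups of variables:

- the differences $y_l(x)-y_0(x)$, for $1\le l<L$;
- the $LR$ decoy centers at $x$.

We compare their laws under $c(x)=1$ and $c(x)=-1$. The differences are independent with law $\mathcal N(-\theta c(x),1)$, so each contributes $2\theta^2$ to the KL divergence. Given the differences, the decoy centers are independent Gaussians with variance $\tau^2$. Their means under the two labels differ by $2\beta\theta$, so each contributes $2\theta^2/R$.

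The total divergence is at most $4L\theta^2=0.04$. By Pinsker's inequality, the total variation distance is below $0.15$. The prediction at $x$ is therefore wrong with probability at least $0.425$. At least half of $\mathcal X$ lies outside the training set, which proves the lemma. ∎

### D.3 Main Argument

**Part (a).** By Lemmas D.3–D.5, the true run satisfies

$$\mathbb E\big[\text{error}\cdot\mathbb 1\{\text{the construction is a }(d,\gamma)\text{-instance}\}\big]\ge0.21-0.011-0.02>\tfrac16 .$$

So some fixed choice of $c$, $\mathcal H$ and the tags is a $(d,\gamma)$-instance on which the expected error exceeds $1/6$.

**Part (b).** Keep $\mathcal X$, $\mathcal D$ and $c$ as above, and let $\mathcal H$ be a single layer with center $2\gamma c$ and size $Z$. Its VC dimension is at most $\log_2Z\le d$. The average of its hypotheses has margin at least $\gamma$ everywhere, except with probability $2m\,e^{-Z\gamma^2/2}\le0.01$.

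Fix $x$ outside the training set, and condition as in Lemma D.5. Queries are supported on the training set, so each query determines the index of its reply. A call thus reveals at most one new independent sign with mean $2\gamma c(x)$. By the chain rule, the KL divergence between the transcripts under the two labels is at most

$$pt\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16pt\gamma^2\le0.04 .$$

The expected error is again at least $0.21$, and we fix an instance as in part (a). ∎

## E Background Results

Throughout, $\mathcal H$ has VC dimension at most $d$.

**Sauer's and Massart's lemmas.** On $n\ge d$ points, $\mathcal H$ induces at most $(en/d)^d$ sign patterns. For $U\subseteq\{\pm1\}^n$, $a\in\mathbb R^n$ and a vector $\sigma$ of independent uniform signs,

$$\mathbb E\max_{u\in U}\langle a\sigma,u\rangle\le\|a\|\sqrt{2\log|U|/n}.$$

**Margin bound** ([21], combined with the two lemmas above). Fix $\vartheta>0$ and draw $n\ge d$ points independently from $Q$. With probability at least $1-\delta$, every $g\in\operatorname{conv}\mathcal H$ satisfies

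$$Q(cg\le0)\le\frac{|\{i:c(x_i)g(x_i)<\vartheta\}|}n+\frac2\vartheta\sqrt{\frac{2d\log(en/d)}n}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$

**Consistency bound and nets** [22]. Fix a Boolean function of $k$ arguments. With probability at least $1-\delta$, every composition of it with $k$ members of $\mathcal H$ that fits $m$ independent examples has error $O((dk\log m+\log(1/\delta))/m)$. Also, there is $n_0=O(d)$ such that the support of any finitely supported $Q$ contains a sequence of $n_0$ points on which every $h\in\mathcal H$ with $Q$-error above $1/4$ makes a mistake.

**Gradient descent.** Let $V$ be closed and convex, let $v_1\in V$, and let $v_{s+1}=\Pi_V(v_s-\eta\hat g_s)$. For every $v'\in V$,

$$\sum_s\langle\hat g_s,v_s-v'\rangle\le\frac{\|v_1-v'\|^2}{2\eta}+\frac\eta2\sum_s\|\hat g_s\|^2 .$$

Suppose the $\hat g_s$ are conditionally unbiased gradients of a convex function, with second moment at most $G^2$, and that a minimizer over $V$ lies within $\rho$ of $v_1$. With $\eta=\rho/(G\sqrt b)$, the average of $v_1,\dots,v_b$ then has expected suboptimality at most $G\rho/\sqrt b$.

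**Gaussian concentration.** If $\psi$ is $1$-Lipschitz with respect to $\|\cdot\|_2$ and $\mu\sim\mathcal N(\bar\mu,\tau^2I)$, then each tail of $\psi(\mu)-\mathbb E\psi(\mu)$ beyond $s$ has probability at most $e^{-s^2/(2\tau^2)}$.
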